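# GLOBAL MINIMIZATION OF NORMAL QUARTIC POLYNOMIALS BY DESCENT DIRECTIONS SAMPLED IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quartic polynomial is normal if its fourth degree part is positive definite. Suppose that such a polynomial in $n$ variables has rational coefficients, and that a bound $\Gamma$ on the norm of a global minimizer is given. We construct a random trial that returns an $\epsilon$-global minimizer with probability at least $\frac12 3^{-n}$. Its worst-case running time is polynomial in the input length, $\log\Gamma$, and $\log(1/\epsilon)$. The probability does not depend on $\epsilon$, and no genericity or nondegeneracy is assumed. Consequently, an $\epsilon$-global minimizer can be found with bounded error in polynomial time on $O(3^n)$ processors, and by a quantum algorithm in time $3^{n/2}$ times a polynomial. The latter is the square root of the generic number of complex critical points. We also obtain a global descent algorithm whose iterates converge almost surely to an exact global minimizer, for every $n$. The convergence is R-quadratic, and it is Q-quadratic if the Hessian at the limit is nonsingular; iteration $k$ uses $O((k+1)3^n)$ trials at increasing precision. The main tool is a random walk on complex curves that reaches each prescribed zero of a polynomial system with probability comparable to the reciprocal of the Bézout number, provided the norms of the zero and of the inverse Jacobian there are at most exponential in a size parameter.

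**Key words.** global optimization, normal quartic polynomial, global descent direction, walk on spheres, Green function, quantum algorithm

**AMS subject classifications.** 90C26, 65H20, 68W20, 68Q12

## 1. Introduction

Quartic polynomials with a positive definite leading form were called *normal* by Qi and Teo [16], who met them in signal processing and bounded the norms of their global minimizers. They also occur as subproblems of third order regularization methods [8]. Their global minimization is NP-hard. Sum of squares relaxations [14] give lower bounds, which are exact under additional hypotheses; see, for example, [22].

In [17], Qi, Wan, and Yang called $y\ne0$ a *global descent direction* of $f$ at $x$ if $f(x+ty)<f(x)$ for some real $t$, and they built two algorithms on this notion. Their main results [17, Theorems 18 and 20] state convergence to a global minimizer for $n=2$ and to an $\epsilon$-global minimizer for $n\ge3$, with a quadratic rate if the Hessian at the limit is nonsingular. For $n\geq3$, a direction that leaves a local minimizer is obtained by solving a constrained nonlinear system. No bound is given for the cost of that step.

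The critical point method of real algebraic geometry solves the problem in time $2^{O(n)}$ times a polynomial [2]. The gradient of a quartic has Bézout number $3^n$. In [19], Safey El Din and Schost computed an exact description of the nonsingular zeros of a system at a bit cost essentially quadratic in the Bézout number, here $9^n$; see also [13]. Such methods treat all critical points together.

Continuation methods treat one zero at a time. In [3], Beltrán and Pardo gave a randomized homotopy whose output is equidistributed among the zeros of a nonsingular system, with polynomial cost on average over random inputs. In [7], Bürgisser and Cucker bounded the expected cost polynomially in the condition number, and also polynomially in $1/\sigma$ after a random perturbation of size $\sigma$. Two difficulties remain for minimization. First, a perturbation that changes the minimum by at most $\epsilon$ leads to powers of $1/\epsilon$. Second, an average over all paths says little about the particular path that ends at a global minimizer, which may carry a fraction $3^{-n}$ of the probability and be exponentially long.

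At the other extreme, a uniformly random point of a fixed ball is cheap to generate. But for a polynomial with a unique nondegenerate minimizer, it is $\epsilon$-optimal with probability only of order $\epsilon^{n/2}$. Quantum speedups are known for Lipschitz branch and bound [1] and for special families of objective functions [12].

This suggests three questions. Can a computation of length polynomial in $n$ and $\log(1/\epsilon)$ produce an $\epsilon$-global minimizer with probability $c^{-n}$, where $c$ is an absolute constant? Can one take $c=3$? Can the total work be made exponentially smaller than the Bézout number? We answer the first two affirmatively, and the third affirmatively for quantum computation. These statements assume rational coefficients and a given bound on the norm of a minimizer, whose logarithm enters the running time. We know of no earlier affirmative answer to the first question for any $c$. The guarantee has the same form as Schöning's for satisfiability [20].

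Several ingredients are borrowed. Adding one equation at a time is standard in symbolic [10] and numerical [11] solvers. Series predictors whose step is governed by the nearest singularity are used in [21]. The walk on spheres is due to Muller [15], and our bound on its length adapts the squared submartingale argument of Binder and Braverman [4]. The step that handles a prescribed zero is the Green function estimate in Proposition 4.

The remainder is arranged in the following way. Section 2 fixes the notation and the model of computation.

In section 3, we define a random walk on a complex curve and show that it can be carried out in polynomial time. In section 4, we bound from below the probability that it reaches a given zero.

In section 5, we combine $n$ such walks to sample the zeros of a square polynomial system of fixed degree.

Section 6 contains the main result, Theorem 9, and its sequential, parallel, and quantum consequences. When the leading form is a multiple of $\|x\|^4$, the base $3$ is replaced by $2$.

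In section 7, we state the global descent algorithm and prove its convergence. Section 8 describes the limits of the results.

## 2. Normal quartic polynomials and the computational model

Vector norms are Euclidean, $\log$ has base $2$, and $\ln$ is the natural logarithm. In the tensor notation of [16, 17], let

$$f(x)=Ax^4+Mx^3+Px^2+px+p_0,\qquad x\in\mathbb R^n. \tag{1}$$

Put $[A]=\min_{\|x\|=1}Ax^4$ and $\|M\|=\max_{\|x\|=1}|Mx^3|$, and similarly for $P$ and $p$. The polynomial is normal if $[A]>0$. It then attains its minimum $f^*$, and comparison with $f(0)$ shows that every global minimizer satisfies [16]

$$\|x^*\|\le\max\left\{1,\frac{\|M\|+\|P\|+\|p\|}{[A]}\right\}. \tag{2}$$

We call $x$ an *$\epsilon$-global minimizer* if $f(x)\le f^*+\epsilon$.

Running times count bit operations. Throughout sections 2–5 the degree $d\ge2$ is fixed. Each procedure has an integer size parameter, $b$ or $\beta$, which is at least $2$ and at least the number of variables. A *moderate constant* is a number $2^{\pm q}$, where $q$ is a fixed polynomial in the size parameter. These polynomials depend only on $d$. They are chosen in the order in which they appear and are built into the algorithms.

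A complex number is *accessible* if it can be approximated within $2^{-j}$ in time polynomial in $j$ and the size parameter. A uniform random number in $[0,1]$ is accessible, since its bits can be drawn and stored when first needed. We may therefore use continuous random variables in the analysis, although the algorithms read only polynomially many random bits.

All local computations rest on the following standard form of the inverse function theorem.

**PROPOSITION 1.** *Let $H:\mathbb C^k\to\mathbb C^k$ be polynomial, $z\in\mathbb C^k$, and $K\ge1$. Suppose that $\|H'(z)^{-1}\|\le K$ and that $\|H'(u)-H'(z)\|\le K\|u-z\|$ for $\|u-z\|\le1$. If $\|y-H(z)\|\le1/(4K^3)$, then $H(u)=y$ has exactly one solution with $\|u-z\|\le1/(2K^2)$. This solution satisfies*

$$\|u-z\|\le2K\|y-H(z)\|,\qquad\|H'(u)^{-1}\|\le2K,$$

*and it is holomorphic in $y$ on the open ball $\|y-H(z)\|<1/(4K^3)$.*

*Proof.* On the ball $\|u-z\|\le1/(2K^2)$, the map $u\mapsto u-H'(z)^{-1}(H(u)-y)$ has derivative of norm at most $1/2$. It moves $z$ by at most $K\|y-H(z)\|\le1/(4K^2)$. The contraction principle gives existence, uniqueness, and the first bound. The Neumann series gives the second bound, and the inverse function theorem gives holomorphy. ∎

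Suppose that $H$ has degree at most $d$, and that its coefficients, $\|z\|$, and $1/|\det H'(z)|$ are bounded by moderate constants. Then $K$ can be taken moderate, because $\|H'(z)^{-1}\|\le\|H'(z)\|^{k-1}/|\det H'(z)|$.

Suppose in addition that the coefficients and $y=H(z)$ are accessible. An approximation of $z$ within a suitable moderate distance then identifies $z$ as a solution of $H(u)=y$. The contraction above, run with rounding, refines it to $j$ bits in time polynomial in $j$ and the size parameter. We say that an algorithm *holds* $z$ if it has such an approximation and access to $y$. Our algorithms move between exact points held in this way, so rounding errors do not accumulate.

## 3. A random walk on a complex curve

Let $H=(H_1,\dots,H_k):\mathbb C^k\to\mathbb C^k$ have degree at most $d$. Let $\hat H$ be its homogeneous part of degree $d$, and let $e_k$ be the last unit vector. Put

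$$J=\det H',\qquad X=\{z:H_1(z)=\dots=H_{k-1}(z)=0\},\qquad\tau=H_k|_X.$$

For $k=1$ we have $X=\mathbb C$. Let $R$ be a power of two with $1\le R\le2^\beta$. In this section and the next, we assume the following.

(R1) The coefficients of $H$ are accessible and have modulus at most $2^\beta$, and $\|\hat H(z)\|\ge2^{-\beta}\|z\|^d$ for all $z$.

(R2) $|J|\ge2^{-\beta}$ at every zero of $H$.

(R3) The Jacobian of $(H_1,\dots,H_{k-1})$ has rank $k-1$ on $X$.

(R4) $|J|\ge2^{-\beta}$ at every point of $X$ with $|\tau|=R$.

By (R3), $X$ is a Riemann surface, possibly disconnected, and $\tau$ is a local coordinate exactly where $J\ne0$. By (R1), $\tau$ is proper, and there is a moderate $B\geq 1$ such that

$$\|z\|\le B,\quad|J(z)|\le B\qquad\text{for all }z\in X\text{ with }|\tau(z)|\le8R. \tag{3}$$

Since $\mathbb C^k$ contains no compact complex curve, $\tau$ is nonconstant on each component of $X$. Its fibers are finite and, by Bézout's theorem, have at most $d^k$ points.

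By (R2) and Proposition 1, there is a moderate $\rho_0$ such that every zero $x$ of $H$ has an inverse branch of $\tau$ on $\{|t|<\rho_0\}$ taking $0$ to $x$. Denote the image of this branch by $U_x$. It is open and closed in $\{|\tau|<\rho_0\}$. By properness, every component of the latter set maps onto the disc and so contains a zero. Hence $\{|\tau|<\rho_0\}$ is the disjoint union of the sets $U_x$.

Define two superharmonic functions on $X$ by

$$\ell=\log\frac{2R}{|\tau|},\qquad W=\log\frac{B}{|J|}.$$

Choose an integer $L$, polynomial in $\beta$, such that $L\ge\beta+\log B$ and $2R\,2^{-L}<\rho_0$. We also take $L$ so large that any point of $U_x$ with $\ell\ge L$ is close enough to $x$ for an algorithm to hold $x$. Set

$$\eta=\frac1{56\beta},\qquad\Lambda=\frac L\eta.$$

A point $z\in X$ is *active* if

$$W(z)<\Lambda+\eta,\qquad-\eta<\ell(z)<\Lambda+\eta.$$

Let $X^\circ=\{z\in X:\tau(z)J(z)\ne0\}$. For $z\in X^\circ$, let $\rho(z)$ be the largest radius for which there is a holomorphic map

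$$\zeta_z:\{|t|<\rho(z)\}\to X^\circ,\qquad\zeta_z(0)=z,\qquad\tau(\zeta_z(t))=\tau(z)+t.$$

Then $\rho(z)\le|\tau(z)|$. At active points, $|\tau|\le4R$, and Proposition 1 gives $\rho(z)\ge\rho_1$ for a moderate $\rho_1$.

The step permitted by Proposition 1 can be exponentially shorter than $\rho(z)$. The next proposition shows that a high order expansion recovers an inverse polynomial fraction of $\rho(z)$.

**PROPOSITION 2.** *Holding an active point $z$, one can compute in polynomial time a power of two $s$ such that*

$$\frac{\rho(z)}{40(\Lambda+1)}\le s\le\rho(z).$$

*For any accessible $t$ with $|t|\le s/2$, one can then hold $\zeta_z(t)$ in polynomial time, and $|J(\zeta_z(t))|$ is bounded below by a moderate constant.*

*Proof.* Write $\rho=\rho(z)$ and $\zeta_z(t)=\sum_ja_jt^j$. We have $|J(z)|\ge\gamma:=B2^{-\Lambda-1}$. Let $K$ be a moderate constant valid in Proposition 1 at all points of $\mathbb C^k$ of norm at most $2B$ where $|J|\ge\gamma/2$.

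For a series in $w$, let $|\cdot|_1$ be the sum of the norms of its coefficients. For an order $\nu$ fixed below, put $Z(w)=\sum_{j\le\nu}a_js^jw^j$, and consider the four tests

$$\begin{aligned}s&\le|\tau(z)|,&\qquad|J(Z)-J(z)|_1&\le\tfrac12|J(z)|,\\ |Z-z|_1&\le B,&|H(Z)-(\tau(z)+sw)e_k|_1&\le\frac1{8K^3}.\end{aligned}\tag{4}$$

*If (4) holds, then $s\le\rho$.* For $|w|<1$, Proposition 1 applies at $Z(w)$. It gives a solution $u(w)$ of $H(u)=(\tau(z)+sw)e_k$ within $1/(4K^2)$ of $Z(w)$, unique within $1/(2K^2)$, with $\|H'(u(w))^{-1}\|\le2K$. By this uniqueness, $u$ agrees near each $w$ with the local holomorphic solution given by the inverse function theorem. Moreover, $u(0)=z$, and $u$ takes values in $X^\circ$. Thus $s\le\rho$ and $\zeta_z(sw)=u(w)$. This point is obtained from $Z(w)$ by contraction, and $|J(u(w))|\ge(2K)^{-k}$.

*If $\lambda:=s/\rho\le1/(20(\Lambda+1))$, then (4) holds with all right sides halved.* By (3) and Cauchy's inequality, $\|a_j\|\le B\rho^{-j}$. This settles the two tests on the left and gives

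$$|\zeta_z(s\,\cdot)-Z|_1\le B2^{-\nu}.$$

The function $\varphi(t)=\ln\big(J(\zeta_z(t))/J(z)\big)$, with $\varphi(0)=0$, is holomorphic on $|t|<\rho$, and $\operatorname{Re}\varphi\le\Lambda+1$. By Carathéodory's inequality, its $j$th coefficient has modulus at most $2(\Lambda+1)\rho^{-j}$. Hence

$$|\varphi(s\,\cdot)|_1\le\frac{2(\Lambda+1)\lambda}{1-\lambda}<\frac19.$$

Since $|\cdot|_1$ is submultiplicative on scalar series,

$$|J(\zeta_z(s\,\cdot))-J(z)|_1\le(e^{1/9}-1)|J(z)|<\tfrac18|J(z)|.$$

The polynomials $H_i$ and $J$ have degree at most $kd$ and moderately bounded coefficient sums. Replacing $\zeta_z(s\,\cdot)$ by $Z$ therefore changes the compositions with $H$ and $J$ by at most $C2^{-\nu}$ in $|\cdot|_1$, where $C$ is moderate and independent of $\nu$. We choose $\nu$, polynomial in $\beta$, so that $C2^{-\nu}\le\min\{\gamma/8,1/(16K^3)\}$. The claim follows.

*Computation.* The coefficients satisfy $a_0=z$, $H'(z)a_1=e_k$, and

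$$H'(z)a_j=-\Big(\text{coefficient of }t^j\text{ in }H\big(\textstyle\sum_{i<j}a_it^i\big)\Big),\qquad j\ge2.$$

All $a_j$ with $j\le\nu$ are bounded by one moderate constant. Each of the $\nu$ stages thus multiplies sufficiently small errors by at most a moderate factor, and polynomially many guard bits suffice. The polynomial $J(Z)$ is the determinant of a $k\times k$ matrix of univariate polynomials of polynomial degree, so it too can be computed in polynomial time.

Now try $s=4R,2R,R,\dots$. Evaluate (4) accurately enough to accept only when it holds, and always when it holds with the right sides halved. The first accepted $s$ has the stated bounds. Since $\rho\ge\rho_1$, only polynomially many values are tried. ∎

We can now state the walk. Its comparisons are made with tolerance $\eta$: a condition is declared true only if it holds, and always if it holds with margin $\eta$. The step limit $T$ is fixed in Proposition 3.

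**ALGORITHM 1.**

Step 0. *Hold a point $z^{(0)}\in X$ with $|\tau(z^{(0)})|=R$.*

Step 1 (new attempt). *Set $z:=z^{(0)}$.*

Step 2 (tests). *If $\ell(z)\ge\Lambda$, return the zero $x$ with $z\in U_x$; we say that the attempt arrives at $x$. If $\ell(z)\le0$, or $W(z)\ge\Lambda$, or this attempt has made $T$ moves, go to Step 4.*

Step 3 (move). *Compute $s$ by Proposition 2. Draw a new uniform angle $\theta$, set $z:=\zeta_z(\frac12\eta se^{i\theta})$, and go to Step 2.*

Step 4. *If $\Lambda/\eta$ attempts have been made, report failure. Otherwise go to Step 1.*

Moves are made only from active points. Since $s\le|\tau(z)|$, a move changes $\ell$ by at most $\eta$. Every visited point therefore satisfies

$$-2\eta\le\ell(z)\le\Lambda+2\eta. \tag{5}$$

The following bound carries the planar estimate of [4] over to $X$.

**PROPOSITION 3.** *Without the step limit, an attempt ends almost surely. There is a $T$, polynomial in $\beta$, such that, conditional on any previous history, an attempt needs more than $T$ moves with probability at most $\eta d^{-\beta}/\Lambda$.*

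*Proof.* Let $z$ be active. By maximality of $\rho(z)$, there is a $t_*$ with $|t_*|=\rho(z)$ across which $\zeta_z$ has no holomorphic continuation into $X^\circ$. Otherwise, continuations to small discs centered on the boundary circle would glue to a branch on a larger disc. Hence, for $|t|<\rho(z)$,

$$\rho(z)-|t|\le\rho(\zeta_z(t))\le|t-t_*|. \tag{6}$$

Put $\Psi=\ln(16R/\rho)$. By (5) and (6), at all visited points,

$$\ln4\le\Psi\le\Psi_1:=\ln(32R/\rho_1).$$

A move from $z$ to $z'$ uses a uniform $t$ with $|t|=\kappa\rho(z)$, where

$$\kappa_0:=\frac{\eta}{80(\Lambda+1)}\le\kappa\le\frac12.$$

By (6), $\Psi(z')\ge\Psi(z)-\ln|1-t/t_*|>0$. The variable $\ln|1-t/t_*|$ has mean zero and second moment $\frac12\sum_{j\ge1}\kappa^{2j}/j^2$. Thus, conditional on the past,

$$\mathbb E\,\Psi(z')^2\ge\Psi(z)^2+\kappa_0^2/2.$$

Summing this inequality shows that, after any history, the expected number of remaining moves is at most $T_0=\lceil2\Psi_1^2/\kappa_0^2\rceil$. Apply Markov's inequality to successive blocks of $2T_0$ moves. The probability of more than $2T_0m$ moves is at most $2^{-m}$, and we take $m=\lceil\log(\Lambda d^\beta/\eta)\rceil$. ∎

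With this $T$, Algorithm 1 runs in polynomial time for every outcome of its random choices.

## 4. Reaching a prescribed zero

An attempt is abandoned when the Jacobian becomes too small. We must show that this does not cut off any particular zero. The reason is that $W$ is nonnegative and superharmonic on the relevant part of $X$, and is at most $L=\eta\Lambda$ at every zero.

We use the following classical facts; see [9, Chapter IV] and, for the local theory, [18, Chapters 3 and 4].

(a) A relatively compact domain $\Omega$ in a noncompact connected Riemann surface has a positive symmetric Green function $g_\Omega$. We normalize it to have the singularity $\log(1/|t|)$ in a local coordinate $t$.

(b) The Green function tends to zero at a boundary point if, near that point, there is a positive harmonic function on $\Omega$ that tends to zero there.

(c) For a finite positive measure $\mu$ on $\Omega$, the potential $\int g_\Omega(\cdot,z)\,d\mu(z)$ is superharmonic with Riesz measure $\mu$, in the same normalization. Two superharmonic functions with the same Riesz measure differ by a harmonic function.

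Let $\mu$ be the measure on $\{|\tau|=R\}$ defined by

$$\int\phi\,d\mu=\frac1{2\pi}\int_0^{2\pi}\sum_{z\in X:\ \tau(z)=Re^{i\theta}}\phi(z)\,d\theta. \tag{7}$$

Its total mass is at most $d^k$.

Fix a zero $x$ of $H$. Put $E=\{z\in X\setminus U_x:\ell(z)\ge\Lambda\}$. Let $\Omega$ be the component containing $x$ of the open set

$$\{z\in X:\ell(z)>0,\ W(z)<\Lambda\}\setminus E.$$

It is relatively compact. Let $h_x=g_\Omega(\cdot,x)$ on $\Omega$, and $h_x=0$ elsewhere on $X$.

**PROPOSITION 4.** *The function $h_x$ is subharmonic on $X\setminus\{x\}$, satisfies $0\le h_x\le\max\{\ell,0\}$, and*

$$\int h_x\,d\mu\ge1-2\eta.$$

*Proof.* Every boundary point of $\Omega$ lies in $\{\ell=0\}$, in $\{W=\Lambda\}$, or in $\{\ell=\Lambda\}\cap U_{x'}$ for a zero $x'\ne x$. In these three cases, the functions $\ell$, $\Lambda-W$, and $\Lambda-\ell$, respectively, satisfy the condition in (b). So $h_x$ is continuous on $X\setminus\{x\}$. It is nonnegative and harmonic wherever it is positive, and hence it is subharmonic there.

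The only zero of $\tau$ in $\Omega$ is the simple zero $x$. Thus $\ell-h_x$ extends harmonically to $\Omega$. Its boundary values are nonnegative, so $h_x\le\ell$ on $\Omega$.

For the integral, let $u=\min\{\ell,1\}$. By (R4) and the identity

$$\min\Big\{\log\frac{2R}{|t|},1\Big\}=\frac1{2\pi}\int_0^{2\pi}\log\frac{2R}{|t-Re^{i\theta}|}\,d\theta,$$

$u$ is superharmonic with Riesz measure $\mu$. Put $V=\int_\Omega g_\Omega(\cdot,z)\,d\mu(z)\ge0$. By (c), $u-V$ is harmonic on $\Omega$. By symmetry of the Green function, $V(x)=\int h_x\,d\mu$.

Define $v=\min\{\ell,L\}$ on $U_x$, and $v=\ell$ elsewhere. Since $2R\,2^{-L}<\rho_0$, the function $v$ differs from $\ell$ only on a relatively compact subset of $U_x$. Hence $v$ is superharmonic. Both $v$ and $W$ are nonnegative on $\overline\Omega$, the latter by (3).

On $\partial\Omega$ we have $u\le(W+v)/\Lambda$. Indeed, $u=0$ in the first boundary case. In the other two, $u\le1$ and either $W=\Lambda$ or $v=\Lambda$. Since $V\ge0$, the maximum principle for the subharmonic function $u-V-(W+v)/\Lambda$ gives

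$$1-V(x)\le\frac{W(x)+v(x)}\Lambda\le\frac{2L}\Lambda=2\eta.\qquad∎$$

We next turn this estimate into a probability. The loss must be $O(1/\beta)$, since the result will be applied $n$ times in succession.

**THEOREM 5 (arrival at a prescribed zero).** *Assume* (R1)–(R4). *For every zero $x$ of $H$ there is a continuous function $\pi_x\ge0$ on $\{|\tau|=R\}$ with*

$$\int\pi_x\,d\mu\ge1-\frac1{8\beta},$$

*such that Algorithm 1, started at $z^{(0)}$, returns $x$ with probability at least $\pi_x(z^{(0)})$. This holds whichever approximation is used to hold $z^{(0)}$.*

*Proof.* First consider one attempt without the step limit, conditional on any previous history. Each move is uniform on a circle inside a disc on which $\ell\circ\zeta_z$ is harmonic and $h_x\circ\zeta_z$ is subharmonic. By (5) and Proposition 4, the values of $\ell$ along the walk form a bounded martingale, and those of $h_x$ form a bounded submartingale.

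Initially $\ell=1$. At the end, $\ell\ge\Lambda$ if the attempt arrives, and $\ell\ge-2\eta$ in any case. Optional stopping gives

$$\Pr(\text{arrival at some zero})\le a:=\frac{1+2\eta}\Lambda.$$

If $h_x>0$ at the final point, that point lies in $\Omega$. The attempt then cannot have ended because $\ell\le0$ or $W\ge\Lambda$, nor by arrival at another zero. So it arrived at $x$. Since $h_x\le\Lambda+2\eta\le(1+\eta)\Lambda$ along the walk, optional stopping gives

$$\Pr(\text{arrival at }x)\ge\frac{h_x(z^{(0)})}{(1+\eta)\Lambda}.$$

Now impose the step limit. The upper bound $a$ remains valid. By Proposition 3, the probability of arrival at $x$ is at least

$$c:=\frac1\Lambda\max\Big\{0,\frac{h_x(z^{(0)})}{1+\eta}-\eta d^{-\beta}\Big\}.$$

With $N=\Lambda/\eta$ attempts, the probability of returning $x$ is at least

$$\sum_{j=0}^{N-1}(1-a)^jc\ge(1-e^{-1/\eta})\frac ca\ge(1-\eta)\frac ca.$$

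Since $(1-\eta)/((1+\eta)(1+2\eta))\ge1-4\eta$, we may take

$$\pi_x=\max\{0,(1-4\eta)h_x-\eta d^{-\beta}\}.$$

The mass of $\mu$ is at most $d^\beta$. Proposition 4 therefore gives

$$\int\pi_x\,d\mu\ge(1-4\eta)(1-2\eta)-\eta\ge1-7\eta=1-\frac1{8\beta}.\qquad∎$$

## 5. Sampling the zeros of a polynomial system

Let $G:\mathbb C^n\to\mathbb C^n$ have degree at most $d$ and accessible coefficients of modulus at most $2^b$, where $b\ge\max\{n,2\}$. Call a zero $x$ of $G$ *$b$-regular* if

$$\|x\|\le2^b,\qquad\|G'(x)^{-1}\|\le2^b.$$

Nothing is assumed about the other zeros, which may be singular or nonisolated.

Let $G_i^{\rm hom}(x_0,\dots,x_n)$ be the form of degree $d$ with $G_i^{\rm hom}(z,1)=G_i(z)$. Draw $\gamma_{ij}$ independently and uniformly from the complex square $|\operatorname{Re}\gamma|,|\operatorname{Im}\gamma|\le\sigma$, and put

$$\Phi_i=G_i^{\rm hom}+\sum_{j=0}^n\gamma_{ij}x_j^d,\qquad H^{(k)}(z)=\big(\Phi_i(z,1,0,\dots,0)\big)_{i=1}^k,\quad z\in\mathbb C^k. \tag{8}$$

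By Proposition 1, we can fix a moderate $\sigma\le1$ such that, for every choice of the $\gamma_{ij}$, each $b$-regular zero of $G$ lies within $2^{-b-1}$ of a zero of $H^{(n)}$.

Consecutive systems are linked by

$$\hat H^{(k)}_i(\xi,1)=H_i^{(k-1)}(\xi),\qquad i<k,\quad\xi\in\mathbb C^{k-1}. \tag{9}$$

Thus the zeros at one stage give the directions at infinity of the curve at the next stage. By convention, $H^{(0)}$ has one zero, the empty vector, with Jacobian determinant $1$.

**PROPOSITION 6.** *There is a $\beta_0$, polynomial in $b$, such that, with probability at least $7/8$, all of $H^{(1)},\dots,H^{(n)}$ satisfy* (R1)–(R3) *with $\beta=\beta_0$.*

*Proof.* Fix $k$ and write $H=H^{(k)}$. On the unit ball, $\hat H$ has a moderate Lipschitz constant $C$, independent of the perturbation. For $0<\delta\le1$, the unit sphere of $\mathbb C^k$ has a $(\delta/C)$-net of at most $(C_1/\delta)^{2k-1}$ points, with $C_1$ moderate.

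A unit vector $z=(z_0,\dots,z_{k-1})$ has a coordinate with $|z_j|\ge k^{-1/2}$. Using only the randomness of $\gamma_{1j},\dots,\gamma_{kj}$, we obtain

$$\Pr(\|\hat H(z)\|\le2\delta)\le(\pi k^d\delta^2/\sigma^2)^k.$$

Hence the probability that $\|\hat H\|\le\delta$ somewhere on the sphere is at most a moderate constant times $\delta$. A moderate $\delta$ makes it at most $1/(16n)$. Outside this event, (R1) holds for a suitable polynomial $\beta_0$, and all zeros of $H$ lie in a ball $\mathcal B$ of fixed moderate radius.

Next write $H=H_0+\gamma$, where $\gamma=(\gamma_{1k},\dots,\gamma_{kk})$ is independent of $H_0$. If $H$ has a zero in $\mathcal B$ with $|J|\le\delta'$, then

$$-\gamma\in H_0(\mathcal B\cap\{|J|\le\delta'\}).$$

The real Jacobian determinant of $H_0$ is $|J|^2$. By the area formula, this image has volume at most $\delta'^2\operatorname{vol}\mathcal B$. The density of $\gamma$ is at most $(2\sigma)^{-2k}$, so a moderate $\delta'$ makes the probability at most $1/(16n)$. This gives (R2).

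Finally, by Sard's theorem, $-(\gamma_{1k},\dots,\gamma_{k-1,k})$ is almost surely a regular value of the first $k-1$ components of $H_0$. This is (R3). Sum the exceptional probabilities over $k$. ∎

The next proposition supplies the starting points for Algorithm 1.

**PROPOSITION 7.** *Assume the conclusion of Proposition 6. There are a moderate power of two $r$ and a $\beta\ge\max\{\beta_0,b\}$, polynomial in $b$, such that the following hold for each $k$, with $R=r^d$.*

(i) *$H^{(k)}$ has exactly $d^k$ zeros, $R\leq 2^\beta$, and* (R1)–(R4) *hold.*

(ii) *Holding a zero $\xi$ of $H^{(k-1)}$, one can sample and hold in polynomial time a point of the curve of $H^{(k)}$ with $|\tau|=R$. Its law $\mu_\xi$ depends only on $\xi$ and the system, and $\sum_\xi\mu_\xi=\mu/d$.*

*Proof.* We use induction on $k$ and write $H=H^{(k)}$. Let $\xi$ be a zero of $H^{(k-1)}$, and put $v=(\xi,1)$. By (9) and (R1), $\hat H(v)=ce_k$ with $|c|\ge2^{-\beta_0}$. Euler's identity gives $\hat H'(v)v=dc\,e_k$. Replacing the last column of $\hat H'(v)$ by this vector leaves the determinant unchanged, so

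$$\det\hat H'(v)=dc\,\det(H^{(k-1)})'(\xi).$$

The $d^k$ points $u_0=\lambda(\xi,1)$ with $\lambda^dc=1$ are therefore distinct solutions of $\hat H(u)=e_k$, and Proposition 1 applies at all of them with one moderate $K$. In particular, they are more than $1/(2K^2)$ apart.

For $|w|=r\geq 1$, put $H_w(u)=w^{-d}H(wu)$. Its coefficients differ from those of $\hat H$ by at most $2^{\beta_0}/r$. Take $r$ moderate and large enough. Then Proposition 1 applies to $H_w$ at each $u_0$, with constant $2K$. It gives a unique $u$ with

$$H_w(u)=e_k,\qquad\|u-u_0\|\le\frac1{8K^2}.$$

Put $z(\xi,\lambda,w)=wu$. For fixed $w$, these are $d^k$ distinct points of $\tau^{-1}(w^d)$, so they form the whole fiber. At each of them, $H'=w^{d-1}H_w'(u)$, and hence $|J|\ge(4K)^{-k}$. This gives (R4) after enlarging $\beta_0$ to $\beta$. It also shows that the proper map $\tau$ has degree $d^k$. Its zeros are simple by (R2), which proves (i).

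For (ii), choose any one of the $d$ values of $\lambda$, draw $w$ uniformly from $|w|=r$, and compute $z(\xi,\lambda,w)$ by contraction. If $\omega^d=1$, uniqueness gives

$$z(\xi,\lambda\omega,w)=z(\xi,\lambda,\omega w).$$

The law is therefore the same as if $\lambda$ had been drawn uniformly. Since $w^d$ is uniform on the circle of radius $R$, comparison with (7) gives $\sum_\xi\mu_\xi=\mu/d$. ∎

**ALGORITHM 2.**

Step 0. *Draw the perturbation (8). Let $\xi$ be the empty vector and set $k:=1$.*

Step 1. *Sample $z^{(0)}$ from $\mu_\xi$ by Proposition 7.*

Step 2. *Run Algorithm 1 for $H^{(k)}$ from $z^{(0)}$. If it fails, report failure. Otherwise let $\xi$ be the returned zero.*

Step 3. *If $k<n$, increase $k$ by one and go to Step 1. Otherwise return a point $\hat x$ with rational real and imaginary parts and $\|\hat x-\xi\|\le2^{-b-1}$.*

The algorithm does not test the conclusion of Proposition 6. It reports failure if an operation is undefined, or if it exceeds the polynomial time bound that holds under that conclusion. The same $\beta$ serves at every stage, so the degree of this time bound does not grow with $n$.

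**THEOREM 8 (sampling of zeros).** *Fix $d\ge2$. Let $G:\mathbb C^n\to\mathbb C^n$ have degree at most $d$ and accessible coefficients of modulus at most $2^b$, with $b\ge\max\{n,2\}$. Algorithm 2 runs in worst-case time polynomial in $b$. For every $b$-regular zero $x$ of $G$,*

$$\Pr\big(\|\hat x-x\|\le2^{-b}\big)\ge\tfrac34\,d^{-n}.$$

*Proof.* Condition on a perturbation for which the conclusion of Proposition 6 holds. Let $q_k$ be the minimum, over the zeros of $H^{(k)}$, of the probability that stage $k$ returns that zero. Then $q_0=1$. By Theorem 5 and Proposition 7, any zero $x'$ of $H^{(k)}$ is returned with probability at least

$$q_{k-1}\sum_\xi\int\pi_{x'}\,d\mu_\xi=\frac{q_{k-1}}d\int\pi_{x'}\,d\mu\ge\frac{q_{k-1}}d\Big(1-\frac1{8\beta}\Big).$$

Since $\beta\ge n$, it follows that $q_n\ge\frac78d^{-n}$. One zero of $H^{(n)}$ lies within $2^{-b-1}$ of $x$. Removing the conditioning gives the lower bound $(7/8)^2d^{-n}>\frac34d^{-n}$. ∎

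The order $d^{-n}$ in Theorem 8 is optimal, as the system $z_i^d=1$, $i=1,\dots,n$, shows.

## 6. Global descent directions in polynomial time

We return to (1). An integer $b\ge\max\{n,2\}$ is *admissible* for $f$ if every coefficient of $f$ is a fraction whose numerator and denominator have absolute value at most $2^b$. At first we assume only that $Ax^4\ge0$ for all $x$.

The minimizers of $f$ may be degenerate, so Theorem 8 is applied after a small random tilt. Put

$$\alpha=2^{-5b-2},\qquad g(x)=f(x)+\alpha\|x\|^4.$$

By (2), there is a moderate $D\ge2^b$ that bounds the norm of every global minimizer of $g(x)-c^Tx$ whenever $\|c\|\le1$. Let $\kappa=2^{-b}/(8nD)$. The polynomial $b'$ below is fixed in the proof of Theorem 9.

**ALGORITHM 3 (one trial).**

Step 0. *Draw $c$ uniformly from $[-\kappa,\kappa]^n$.*

Step 1. *Run Algorithm 2 on $G=\nabla g-c$, with $d=3$ and size parameter $b'$.*

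Step 2. *Return as $\hat x$ the real part of the output, or $\hat x=0$ in case of failure.*

**THEOREM 9 (main theorem).** *Let $f$ be given by* (1), *with rational coefficients and $Ax^4\ge0$ for all $x\in\mathbb R^n$. Let $b$ be admissible for $f$. Algorithm 3 runs in worst-case time polynomial in $b$, and with probability at least $\frac12 3^{-n}$ its output satisfies*

$$f(\hat x)\le\min_{\|u\|\le2^b}f(u)+2^{-b}. \tag{10}$$

*If $Ax^4=a\|x\|^4$ with $a\ge0$, a variant of the algorithm, also running in polynomial time, achieves* (10) *with probability at least $\frac14 2^{-n}$.*

*Proof.* Let $x_c$ be a global minimizer of $g(x)-c^Tx$. For $\|u\|\le2^b$,

$$f(x_c)\le g(x_c)\le g(u)+2D\|c\|\le f(u)+2^{-b-2}+2^{-b-2}. \tag{11}$$

Also $\nabla g(x_c)=c$. Put $\delta=\frac13(\kappa/D)^n$. By the area formula, the image under $\nabla g$ of

$$\{x\in\mathbb R^n:\|x\|\le D,\ |\det\nabla^2g(x)|\le\delta\}$$

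has volume at most $\delta(2D)^n=\frac13(2\kappa)^n$. With probability at least $2/3$, the vector $c$ avoids this image. In that case $|\det\nabla^2g(x_c)|>\delta$, and $\|G'(x_c)^{-1}\|$ is bounded by a moderate constant.

Choose $b'\ge n+1$, polynomial in $b$, with three properties. The coefficients of $G$ have modulus at most $2^{b'}$. In the case just described, $x_c$ is $b'$-regular. Moving a point of norm at most $D$ by at most $2^{-b'}$ changes $f$ by at most $2^{-b-1}$. Theorem 8 and (11) then give (10) with probability at least $\frac23\cdot\frac34\cdot3^{-n}$.

Now let $Ax^4=a\|x\|^4$, and write $g=a'\|x\|^4+g_3$ with $a'=a+\alpha$ and $\deg g_3\le3$. Replace $G$ by the $n+1$ equations of degree at most two

$$4a'x_{n+1}x+\nabla g_3(x)-c=0,\qquad x_{n+1}-\sum_{i=1}^nx_i^2=0.$$

The point $(x_c,\|x_c\|^2)$ is a zero. By a Schur complement, the Jacobian determinant there is

$$\det\big(4a'\|x_c\|^2I+\nabla^2g_3(x_c)+8a'x_cx_c^T\big)=\det\nabla^2g(x_c).$$

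Apply the same argument with $d=2$ and keep the first $n$ coordinates of the output. The probability is at least $\frac12 2^{-n-1}$. ∎

The first assertion extends to polynomials of any fixed even degree $m\geq4$ with a nonnegative leading form. One uses the term $2^{-(m+1)b-2}\|x\|^m$ in $g$ and takes $d=m-1$. The probability is then at least $\frac12(m-1)^{-n}$.

For the quantum consequence we use amplitude amplification in the following form [6]. Given a Boolean circuit and $q>0$, there is a quantum search whose cost is $O(q^{-1/2})$ times a polynomial in the circuit size and $\log(1/q)$. If the circuit accepts at least a fraction $q$ of its inputs, the search finds an accepted input with probability at least $1/2$. Its answer can be checked classically.

**COROLLARY 10.** *Let $f$ be a normal quartic polynomial with rational coefficients. Let $\Gamma\ge1$ be a given bound on the norm of some global minimizer, and let $0<\epsilon<1$. Let $b$ be admissible for $f$, with $2^b\ge\max\{\Gamma,2/\epsilon\}$.*

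(i) *Let $x$ be any point with $f(x)>f^*+\epsilon$. With probability at least $\frac12 3^{-n}$, one trial, of cost $b^{O(1)}$, gives a global descent direction $y=\hat x-x$ with $f(x+y)\le f^*+\epsilon$.*

(ii) *An $\epsilon$-global minimizer can be found with probability at least $2/3$ in time $3^nb^{O(1)}$ and space $b^{O(1)}$. It can also be found with this probability in parallel time $b^{O(1)}$ on $O(3^n)$ processors.*

(iii) *A quantum algorithm finds an $\epsilon$-global minimizer with probability at least $2/3$, using $3^{n/2}b^{O(1)}$ gates and $b^{O(1)}$ qubits.*

*If $Ax^4=a\|x\|^4$, then $3^n$ and $3^{n/2}$ in* (ii) *and* (iii) *can be replaced by $2^n$ and $2^{n/2}$.*

*Proof.* Here (10) implies $f(\hat x)\le f^*+\epsilon/2$, which proves (i). For (ii), take the best of $4\cdot3^n$ independent trials. All of them miss with probability at most $e^{-2}$.

For (iii), regard a trial as a circuit of polynomial size acting on its random bits. For a rational threshold $t$, let the circuit accept if $f(\hat x)\le t$. If $t\ge f^*+\epsilon/2$, it accepts a fraction at least $q=\frac12 3^{-n}$ of its inputs.

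We bisect an interval $[t_-,t_+]$ while maintaining $t_-\le f^*+\epsilon/2$ and a known point of value at most $t_+$. Initially, $t_+=f(0)$, and $-t_-$ is a moderate upper bound for $|f|$ on the ball of radius $2^b$. Run the quantum search at the midpoint. If it finds an accepted input, the midpoint becomes $t_+$. Otherwise it becomes $t_-$.

Polynomially many rounds reduce the length of the interval to at most $\epsilon/2$. Repeating each search $O(\log b)$ times preserves the two properties through all rounds with probability at least $2/3$. The final point then has value at most $f^*+\epsilon$. The last assertion follows in the same way from the second part of Theorem 9. ∎

The parallel bound and the proof of (iii) use the fact that the successful trials are themselves short. A bound on the total work over all paths would not give this.

## 7. A global descent algorithm

We now obtain convergence to an exact global minimizer. No bound on $[A]$ or on the minimizers needs to be known. A vanishing proximal term keeps the iterates from jumping between different global minimizers.

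**ALGORITHM 4.**

Step 0. *Choose a rational $x^{(0)}\in\mathbb R^n$ and set $k:=0$.*

Step 1 (model). *Set $\lambda_k=2^{-2^k}$. If $\nabla f(x^{(k)})\ne0$, replace $\lambda_k$ by $\min\{\lambda_k,\|\nabla f(x^{(k)})\|^2\}$. Put*

$$f_k(x)=f(x)+\lambda_k\|x-x^{(k)}\|^2.$$

*Let $b_k$ be the least integer admissible for $f_k$ with $2^{-b_k}\le\lambda_k^2$.*

Step 2 (direction). *Run $2(k+1)3^n$ independent trials of Algorithm 3 on $(f_k,b_k)$. Let $\hat x$ be an output with the least value of $f_k$, and put $y=\hat x-x^{(k)}$.*

Step 3 (line search). *Set $x^{(k+1)}=x^{(k)}+ty$, where $t$ is any rational number such that*

$$f_k(x^{(k+1)})\le\min\{f_k(x^{(k)}),f_k(\hat x)\}.$$

*Increase $k$ by one and go to Step 1.*

The better of $t=0$ and $t=1$ is always allowed in Step 3, and the one-dimensional methods of [17] may be used to improve on it. Step 2 costs $(k+1)3^nb_k^{O(1)}$ bit operations. Here $b_k\ge2^{k+1}$, reflecting the doubling of the requested number of correct digits.

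**THEOREM 11.** *Let $n\ge1$, and let $f$ be a normal quartic polynomial with rational coefficients. The values $f(x^{(k)})$ generated by Algorithm 4 are nonincreasing. Almost surely, $x^{(k)}$ converges to a global minimizer $x^*$, and there are constants $C,c>0$, possibly depending on the run, such that*

$$\|x^{(k)}-x^*\|\le C\,2^{-c2^k}.$$

*If $\nabla^2f(x^*)$ is nonsingular, then in addition*

$$\|x^{(k+1)}-x^*\|=O(\|x^{(k)}-x^*\|^2).$$

*Proof.* We have $f(x^{(k+1)})\le f_k(x^{(k+1)})\le f_k(x^{(k)})=f(x^{(k)})$. So the iterates stay in the compact set $S=\{x:f(x)\le f(x^{(0)})\}$. Let $S^*$ be the set of global minimizers, and put $\delta_k=\operatorname{dist}(x^{(k)},S^*)$.

By Theorem 9, the probability that no trial in iteration $k$ satisfies (10) for $f_k$ is at most $e^{-(k+1)}$. By the Borel–Cantelli lemma, this almost surely happens only finitely often. For large $k$, the ball of radius $2^{b_k}$ contains $S^*$. Comparison with a nearest point of $S^*$ therefore gives, for all large $k$,

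$$f(x^{(k+1)})-f^*+\lambda_k\|x^{(k+1)}-x^{(k)}\|^2\le\lambda_k\delta_k^2+\lambda_k^2. \tag{12}$$

The functions $\operatorname{dist}(\cdot,S^*)$ and $f-f^*$ are continuous and semialgebraic on $S$, and they have the same zeros. By the Łojasiewicz inequality [5, Corollary 2.6.7], there are $C_1,\theta>0$ with

$$\operatorname{dist}(x,S^*)\le C_1(f(x)-f^*)^\theta\qquad(x\in S).$$

Since $\delta_k$ is bounded, (12) yields

$$\delta_{k+1}=O(\lambda_k^\theta),\qquad\|x^{(k+1)}-x^{(k)}\|^2\le\delta_k^2+\lambda_k.$$

The step lengths are thus $O(2^{-c2^k})$ for some $c>0$. Summing them proves convergence at the stated rate. The limit lies in $S^*$ because $\delta_k\to0$.

Suppose that $\nabla^2f(x^*)$ is nonsingular. It is then positive definite, so $f(x)-f^*\ge c_1\|x-x^*\|^2$ near $x^*$ for some $c_1>0$. If $x^{(k)}=x^*$, then $x^*$ is the unique minimizer of $f_k$, and $x^{(k+1)}=x^*$. Otherwise, for large $k$, we have $\nabla f(x^{(k)})\ne0$, and hence $\lambda_k=O(\|x^{(k)}-x^*\|^2)$. Now (12) gives

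$$c_1\|x^{(k+1)}-x^*\|^2=O(\|x^{(k)}-x^*\|^4).\qquad∎$$

## 8. Concluding remarks

For a rational normal quartic with a known bound on a minimizer, a direction leading to an $\epsilon$-global minimizer can be sampled in polynomial time with probability at least $\frac12 3^{-n}$. This gives polynomial parallel time with $O(3^n)$ processors, and a quantum running time of $3^{n/2}$ times a polynomial. Theorem 11 extends the convergence statements of [17], for rational data and in an almost sure sense, to exact minimizers in every dimension and to singular Hessians.

The algorithms are randomized and give no certificate of global optimality. The polynomial factors have not been optimized, and we report no numerical tests. When $\log(1/\epsilon)$ is exponential in $n$, the exact methods of [2, 19] may be faster. The probability in Theorem 8 has the optimal order for sampling prescribed zeros, but we do not know whether the base $3$ in Theorem 9 is optimal for minimization.
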